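# On the existence of Φ-subgradients and on the Asplund theorem in metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ be a complete metric space and let $\Phi$ be a family of Lipschitz functions on $X$. For $X$ separable and $\Phi$ analytic in the pointwise topology, we determine when subdifferentiable functions are generically Fréchet differentiable, on all closed subsets of $X$ and for all subfamilies of $\Phi$. The only obstruction is a Cantor family of cones. If such a $\Phi$ is a group with the weak monotonicity property, then generic differentiability on $X$ itself is equivalent to the separability of $\Phi$ in the Lipschitz norm. This is the converse of a theorem of Rolewicz. We also answer his question on the existence of $\Phi$-subgradients. The answer is positive for all complete linear families exactly when $X$ is compact. For linear families with the monotonicity property that are isomorphic to a given Banach space, it is positive on all complete $X$ exactly when that space is reflexive.

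**Keywords:** Fréchet $\Phi$-differentiability, $\Phi$-convex functions, $\alpha(\cdot)$-monotone multifunctions, reflexivity.

## 1. Introduction

Asplund (1968) proved that on a Banach space with separable dual every continuous convex function is Fréchet differentiable on a residual set. For separable spaces the converse is also true (Leach and Whitfield, 1972; see also Namioka and Phelps, 1975, and Stegall, 1975). So the linear theory has an exact criterion.

Rolewicz (1994, 1999, 2002) carried the direct theorem over to a complete metric space $X$, with a family $\Phi$ of Lipschitz functions in place of the dual. By Theorem 4.11 of Rolewicz (2002), a continuous $\alpha(\cdot)$-$\Phi$-subdifferentiable function is Fréchet $\Phi$-differentiable on a residual set, provided that $\Phi$ is an additive group, is separable in the Lipschitz norm, and has the weak monotonicity property.

Two problems remain. No converse was given, so it is not clear which assumptions are needed. Moreover, the existence of subgradients had to be assumed. Rolewicz (2002, Section 2) asked whether every $\Phi$-convex function has a $\Phi$-subgradient at some point when both $X$ and $\Phi$ are complete. We obtain the following answers.

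**A.** Let $X$ be complete and separable, and let $\Phi$ be analytic in the pointwise topology. Then either the Asplund theorem for subdifferentiable functions holds on every closed subset of $X$ and for every subfamily of $\Phi$, or $\Phi$ contains a Cantor family of cones (Theorem 4.2). The second case is modelled on the family $\{-|\cdot-a|:a\in\mathbb R\}$ of Example 4.1 in Rolewicz (2002). No algebraic or monotonicity assumption is used.

**B.** If in addition $\Phi$ is a group with the weak monotonicity property, then the theorem holds on $X$ itself if and only if $\Phi$ is separable in the Lipschitz norm (Theorem 5.1).

**C.** The answer to Rolewicz's question is negative on every complete non-compact $X$ (Theorem 2.1). For linear $\Phi$ with the monotonicity property, reflexivity of $\Phi$ yields subgradients and generic differentiability of all $\Phi$-convex functions on complete $X$. Every non-reflexive Banach space is isomorphic to such a family, on a suitable complete $X$, for which both conclusions fail at every point (Theorem 6.2).

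The sufficiency part of A follows the decomposition method of Preiss and Zajíček (1984) and Zajíček (1984, 1991). The necessity part starts from the proof of the open colouring theorem for analytic sets (Todorčević, 1989; Feng, 1993), which here plays the role of the linear construction of Stegall (1975).

Section 2 gives the definitions and the first counterexamples. Section 3 introduces the covering condition that replaces separability. Results A and B are proved in Sections 4 and 5, and Section 6 deals with reflexivity.

## 2. Φ-subgradients and compactness

Let $(X,d)$ be a metric space and let $\Phi$ be a nonempty family of Lipschitz functions on $X$. We identify functions that differ by a constant, and we write $\|\phi\|_L$ for the Lipschitz constant of $\phi$. A real-valued function is *$\Phi$-convex* if it is a supremum of functions $\phi+c$ with $\phi\in\Phi$ and $c\in\mathbb R$.

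Throughout, $\alpha:[0,\infty)\to[0,\infty]$ is nondecreasing and $\alpha(t)/t\to0$ as $t\downarrow0$. For $F\subset X$ and $f:F\to\mathbb R$ put

$$D_f(\phi;x,y)=f(y)-f(x)-\phi(y)+\phi(x),\qquad x,y\in F.$$

At a point $x\in F$, a function $\phi\in\Phi$ is called

- a *$\Phi$-subgradient* of $f$ if $D_f(\phi;x,y)\ge0$ for all $y\in F$;
- an *$\alpha(\cdot)$-$\Phi$-subgradient* if $D_f(\phi;x,y)\ge-\alpha(d(x,y))$ for all $y\in F$;
- a *Fréchet $\Phi$-subgradient* if $D_f(\phi;x,y)\ge-o(d(x,y))$ as $y\to x$;
- a *Fréchet $\Phi$-gradient* if $D_f(\phi;x,y)=o(d(x,y))$ as $y\to x$.

In the last case $f$ is *Fréchet $\Phi$-differentiable* at $x$. A function with an ($\alpha(\cdot)$-)$\Phi$-subgradient at every point is *($\alpha(\cdot)$-)$\Phi$-subdifferentiable*. Such functions, like $\Phi$-convex ones, are lower semicontinuous.

We keep Rolewicz's labels for the following conditions.

**(a)** $\Phi$ is an additive group.

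**(sL)** $\Phi$ is separable in the norm $\|\cdot\|_L$.

**(m)** (*monotonicity property*) There is $k\in(0,1)$ such that for all $x\in X$ and $\phi\in\Phi$,

$$\limsup_{y\to x}\frac{\phi(y)-\phi(x)}{d(x,y)}\ge k\|\phi\|_L .$$

**(wm)** (*weak monotonicity property*) The same holds with $|\phi(y)-\phi(x)|$ in the numerator.

Fix $o\in X$ and let $L_N$ be the set of $N$-Lipschitz functions vanishing at $o$. With the pointwise topology $L_N$ is compact, and $(x,\phi)\mapsto\phi(x)$ is continuous on $X\times L_N$.

If $X$ is separable, then $L_N$ is metrizable, and we call $\Phi$ *analytic* if each set $\Phi_N=\Phi\cap L_N$ is analytic. Examples are the dual of a separable Banach space, every complete family satisfying (sL), and every family $\{c(\cdot,y):y\in Y\}$ with $Y$ Polish and $c$ Lipschitz in $x$ and Borel in $y$. For descriptive set theory we refer to Kechris (1995).

**THEOREM 2.1** *For a complete metric space $X$ the following are equivalent:*

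(i) *$X$ is compact;*

(ii) *for every complete linear space $\Phi$ of Lipschitz functions on $X$, every $\Phi$-convex function has a $\Phi$-subgradient at some point.*

*Proof.* If $X$ is compact, the lower semicontinuous function $f-\phi$ attains its minimum for each $\phi\in\Phi$. This is the argument of Proposition 2.4 in Rolewicz (2002).

Suppose $X$ is not compact. We choose points $x_0,x_1,\dots$ and radii $r_n$ so that the open balls $B(x_n,r_n)$, $n\ge1$, are disjoint and omit $x_0$, and $d(x_n,x_0)\le Mr_n$ for a constant $M$. If $X$ is bounded, take a $2r$-separated sequence and $r_n=r$. Otherwise take $d(x_{n+1},x_0)>3d(x_n,x_0)$ and $r_n=d(x_n,x_0)/2$.

Let $W=\{u\in\ell^1:\|u\|<\sup_n r_n\}$. Choose finitely supported vectors $w_n$ with $\|w_n\|<1$ so that $\{r_nw_n\}$ is dense in $W$ and $w_{2i}$ is half of the $i$-th unit vector. With $v=(2^{-i})_i$ define

$$\delta(x)=v+\sum_{n\ge1}\max\{r_n-d(x,x_n),0\}\,w_n .$$

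The map $\delta$ is 2-Lipschitz, its range is a dense subset of the open set $v+W$, and each $\delta(x)$ has infinite support.

For $a\in c_0$ put $\phi_a=\langle a,\delta(\cdot)\rangle$. Then $\|a\|/(2M)\le\|\phi_a\|_L\le2\|a\|$, so $\Phi=\{\phi_a\}$ is complete. The function $f=\|\delta(\cdot)\|=\sup_{\|a\|\le1}\phi_a$ is $\Phi$-convex.

If $\phi_a$ were a subgradient of $f$ at $x$, the continuous convex function $\|u\|-\langle a,u\rangle$ would have a local, hence global, minimum at $\delta(x)$. Then $|a_i|=1$ on the support of $\delta(x)$, which is impossible for $a\in c_0$. ■

The answer is negative even when $X$ is a Banach space and $\Phi$ consists of linear functionals.

**EXAMPLE 2.2** *There are a closed separable subspace $\Phi$ of $(\ell^1)^*$ and a Lipschitz $\Phi$-convex function on $\ell^1$ with no $\Phi$-subgradient at any point.*

*Proof.* Choose disjoint compact sets $S_n\subset(0,1]$, each consisting of a convergent sequence $(t_{nj})_j$ of distinct points and its limit. We require that $S_{2n}\subset(0,1/n)$ and that every open subinterval of $[0,1]$ contain infinitely many $S_n$. Choose nonzero numbers $c_{nj}$, alternating in sign with $j$, such that $\sum_j|c_{nj}|=1$ and $\sum_jc_{nj}\ge1-2^{-n}$.

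Define $T:C[0,1]\to\ell^\infty$ by $(Te)_n=\sum_jc_{nj}e(t_{nj})$. Then $T$ is an isometry. Since the signs alternate and $e$ is continuous, $|(Te)_n|<\|Te\|$ for all $n$ and all $e\ne0$.

Let $\Phi$ be the range of $T$. Put $b_n=1$ for even $n$, $b_n=0$ for odd $n$, and

$$f(x)=\sum_n\big(|x_n+b_n|-b_n\big).$$

Any subgradient $y\in\ell^\infty$ of $f$ has $\|y\|=1$ and $y_n=1$ for large even $n$. Hence $y\notin\Phi$.

Fix $x\in\ell^1$ and $N$. By the Tietze theorem there is $e$ with $\|e\|\le1$, equal to 1 on the compact set $\{0\}\cup\bigcup_{2n>N}S_{2n}$, such that $y=Te$ satisfies

$$\sum_{n\le N}\big(|x_n+b_n|-y_n(x_n+b_n)\big)<2^{-N}.$$

The function $z\mapsto\sum_n(y_n(z_n+b_n)-b_n)$ belongs to $\Phi+\mathbb R$ and lies below $f$. At $x$ it differs from $f$ by at most $2^{1-N}+2\sum_{n>N}|x_n|$. Thus $f$ is $\Phi$-convex. ■

## 3. Flat sets and α(·)-monotonicity

For $p=(x,\phi)$ and $q=(y,\psi)$ in $X\times\Phi$ put

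$$[p,q]=\phi(x)+\psi(y)-\phi(y)-\psi(x).$$

A multifunction $\Gamma:X\to2^\Phi$ is *$\alpha(\cdot)$-monotone* if $[p,q]\ge-\alpha(d(x,y))$ on its graph. For every $f$ defined at $x$ and $y$,

$$D_f(\phi;x,y)+D_f(\psi;y,x)=[p,q]. \tag{3.1}$$

We call $P\subset X\times\Phi$ *$\varepsilon$-flat* if there is $r>0$ such that $[p,q]\le\varepsilon d(x,y)$ for all $p,q\in P$ with $d(x,y)<r$. Our basic condition is

**(f)** for every $\varepsilon>0$, the set $X\times\Phi$ is a countable union of $\varepsilon$-flat sets.

**PROPOSITION 3.1** *Suppose that a family $\Psi$ of Lipschitz functions satisfies* (sL) *and that each $\phi\in\Phi$ has a Fréchet $\Psi$-subgradient at each point. Then $\Phi$ satisfies* (f). *In particular,* (sL) *implies* (f).

*Proof.* Let $(\psi_n)$ be dense in $\Psi$. Let $P_{n,j}$ consist of the pairs $(x,\phi)$ such that $D_\phi(\psi_n;x,y)\ge-\frac\varepsilon2d(x,y)$ whenever $d(x,y)<1/j$. These sets cover $X\times\Phi$. Adding the inequalities for two elements of $P_{n,j}$ shows that it is $\varepsilon$-flat. ■

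For example, (f) holds for the family of all Lipschitz convex functions on a Banach space with separable dual. This family is not a group and is not separable in the Lipschitz norm.

A set $A\subset F$ is *porous* in $F$ if for each $x\in A$ there are $c>0$ and points $z\in F\setminus\{x\}$, arbitrarily close to $x$, with $B(z,c\,d(x,z))\cap A=\emptyset$. Countable unions of porous sets are *$\sigma$-porous*.

**LEMMA 3.2** *Let $A\subset F$ and $\varepsilon>0$. Suppose that for each $x\in A$ there is a lower semicontinuous function $u_x$ on $F$ such that*

$$\limsup_{z\to x}\frac{u_x(z)}{d(x,z)}>3\varepsilon,\qquad u_x(y)\le2\varepsilon d(x,y)\quad\text{for all }y\in A\text{ near }x .$$

*Then $A$ is nowhere dense in $F$. If each $u_x$ is Lipschitz near $x$, then $A$ is porous in $F$.*

*Proof.* The set where $u_x-2\varepsilon d(x,\cdot)>0$ is open, has $x$ in its closure, and misses $A$ near $x$. So no point of $A$ is interior to $\overline A$, which proves the first assertion.

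Suppose this function is $M$-Lipschitz near $x$, with $M\ge\varepsilon$. If $z$ is close to $x$ and $u_x(z)>3\varepsilon d(x,z)$, then it is positive on $B(z,\varepsilon d(x,z)/M)$. ■

**THEOREM 3.3** *Let $\Phi$ satisfy* (f) *and let $\Gamma:X\to2^\Phi$ be $\alpha(\cdot)$-monotone. Then for all $x$ outside a $\sigma$-porous set and all $\phi,\phi'\in\Gamma(x)$,*

$$(\phi'-\phi)(z)-(\phi'-\phi)(x)=o(d(x,z))\quad\text{as }z\to x .$$

*If* (a) *and* (wm) *also hold, then $\Gamma(x)$ has at most one element at these points.*

*Proof.* At each exceptional $x$ choose $\phi_x,\phi'_x\in\Gamma(x)$ such that the function $u_x=(\phi'_x-\phi_x)-(\phi'_x-\phi_x)(x)$ satisfies $\limsup_{z\to x}u_x(z)/d(x,z)>0$. Split the exceptional set into countably many sets $A$, each with a number $\varepsilon>0$, so that this upper limit exceeds $3\varepsilon$ on $A$ and $\{(x,\phi_x):x\in A\}$ is $\varepsilon$-flat. For close points $x,y\in A$,

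$$u_x(y)=[(x,\phi_x),(y,\phi_y)]-[(x,\phi'_x),(y,\phi_y)]\le\varepsilon d(x,y)+\alpha(d(x,y))\le2\varepsilon d(x,y).$$

Apply Lemma 3.2. The last assertion follows from (wm) applied to $\phi'-\phi$. ■

## 4. Differentiability and Cantor families of cones

**THEOREM 4.1** *Let $\Phi$ satisfy* (f), *let $F\subset X$, and let $f:F\to\mathbb R$ be lower semicontinuous. Then, outside a set of the first category in $F$, every Fréchet $\Phi$-subgradient of $f$ is a Fréchet $\Phi$-gradient. If $f$ is locally Lipschitz, the exceptional set is $\sigma$-porous in $F$.*

*Proof.* At each exceptional $x$ choose a Fréchet subgradient $\phi_x$ that is not a gradient, and put $u_x=D_f(\phi_x;x,\cdot)$. Split the exceptional set into countably many sets $A$, each with numbers $\varepsilon,r>0$, such that

- $\limsup_{z\to x}u_x(z)/d(x,z)>3\varepsilon$ for $x\in A$;
- $u_x(z)\ge-\varepsilon d(x,z)$ for $x\in A$ and $d(x,z)<r$;
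- the set $\{(x,\phi_x):x\in A\}$ is $\varepsilon$-flat.

For close points $x,y\in A$, formula (3.1) gives $u_x(y)\le\varepsilon d(x,y)-u_y(x)\le2\varepsilon d(x,y)$. Apply Lemma 3.2. ■

So (a) and (wm) are not needed for generic differentiability. We now show that (f) is the exact condition.

A *Cantor family of cones* in $\Phi$ is an equi-Lipschitz family $(\phi_x)_{x\in C}$ in $\Phi$, indexed by a Cantor set $C\subset X$, for which there are $c>0$ and a Lipschitz function $f:C\to\mathbb R$ with

$$(\phi_x-f)(y)\le(\phi_x-f)(x)-c\,d(x,y),\qquad x,y\in C. \tag{4.1}$$

Thus, after one common function is subtracted, each $\phi_x$ has a conical peak at $x$. By (3.1), the restrictions of the functions $\phi_x$ to $C$ are then $2c$-separated in the Lipschitz norm.

**THEOREM 4.2** *Let $X$ be complete and separ able, and let $\Phi$ be analytic. The following are equivalent:*

(i) *$\Phi$ satisfies* (f);

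(ii) *for every closed $F\subset X$, every $\Psi\subset\Phi$ and every $\alpha$, each $\alpha(\cdot)$-$\Psi$-subdifferentiable function on $F$ is Fréchet $\Psi$-differentiable on a residual subset of $F$;*

(iii) *for every Cantor set $C\subset X$ and every $\Psi\subset\Phi$, each Lipschitz $\Psi$-subdifferentiable function on $C$ is Fréchet $\Psi$-differentiable at some point;*

(iv) *$\Phi$ contains no Cantor family of cones.*

*Proof.* Theorem 4.1 gives (i)⇒(ii), and (ii)⇒(iii) is clear. Under (4.1) each $\phi_x$ is a subgradient of $f$ at $x$ but not a gradient, so Theorem 4.1 also gives (i)⇒(iv).

Assume that (i) fails. We construct a family satisfying (4.1) such that no member of it is a gradient of $f$ at any point of $C$. Then (iii) and (iv) both fail.

*Step 1: a space with no flat open part.* For some $\varepsilon>0$ and $N\ge1$, the set $X\times\Phi_N$ is not a countable union of $\varepsilon$-flat sets. Necessarily $\varepsilon<2N$. Let $z\mapsto(x_z,\phi_z)$ map a Polish space $Z$ continuously onto $X\times\Phi_N$.

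Remove from $Z$ all open sets whose images are countable unions of $\varepsilon$-flat sets. By the Lindelöf property, the image of the removed set is again such a union. Hence a nonempty closed set remains. We denote it by $Z$ and fix a complete metric on it. It has the property that

$$\text{no nonempty open subset of }Z\text{ has an }\varepsilon\text{-flat image.} \tag{4.2}$$

Put $\eta=\varepsilon/(200N)<1/100$.

*Step 2: splitting one node.* We attach nonempty open sets $U_s\subset Z$ to finite binary sequences $s$, starting with $U_\emptyset=Z$. We describe how a node $s$ is *split against* another unsplit node $t$.

By (4.2) there are $z_0,z_1\in U_s$ such that, with $d_s=d(x_{z_0},x_{z_1})$ and $\Delta_s\phi=\phi(x_{z_1})-\phi(x_{z_0})$,

$$\Delta_s\phi_{z_1}-\Delta_s\phi_{z_0}>\varepsilon d_s .$$

In particular $d_s>0$. Pick $w\in U_t$ and choose $m_s$ with

$$\Delta_s\phi_{z_0}+\tfrac\varepsilon4d_s\le m_s\le\Delta_s\phi_{z_1}-\tfrac\varepsilon4d_s,\qquad|m_s-\Delta_s\phi_w|\ge\tfrac\varepsilon4d_s. \tag{4.3}$$

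One of the endpoints of the indicated interval will do. Note that $|m_s|\le Nd_s$.

For $i=0,1$ choose an open neighbourhood $U_{si}$ of $z_i$, of diameter at most $2^{-|s|}$ and with closure in $U_s$, on which

$$d(x_z,x_{z_i})\le\eta d_s,\qquad|\Delta_s\phi_z-\Delta_s\phi_{z_i}|\le\eta d_s. \tag{4.4}$$

Finally, replace $U_t$ by a smaller open neighbourhood of $w$ on which

$$|\Delta_s\phi_z-\Delta_s\phi_w|\le\eta d_s. \tag{4.5}$$

*Step 3: the order of splitting.* Split the root, omitting everything that concerns $t$. From then on keep the unsplit nodes in a queue and proceed in rounds.

Let $s$ be the first node of the queue and let $t_1,\dots,t_l$ be the others. Split $s$ against $t_1$, then its two children against $t_2$, then its four grandchildren against $t_3$, and so on up to $t_l$. Put the resulting $2^l$ nodes at the end of the queue. In this way every node is split after finitely many rounds, and its set is not changed afterwards.

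Each $\sigma\in\{0,1\}^{\mathbb N}$ determines a unique point of $\bigcap_nU_{\sigma|n}$. Denote its image by $(x_\sigma,\phi_\sigma)$. By (4.4) the map $\sigma\mapsto x_\sigma$ is continuous and injective, and $d_{si}\le2\eta d_s$. On the Cantor set $C=\{x_\sigma\}$ define

$$f(x_\sigma)=\sum_{n\ge0}\sigma_{n+1}\,m_{\sigma|n}.$$

*Step 4: estimates.* Let $\sigma$ extend $s0$ and let $\tau$ extend $s1$. From (4.4) and the geometric decay of the numbers $d_s$,

$$|d(x_\sigma,x_\tau)-d_s|\le2\eta d_s,\qquad|f(x_\tau)-f(x_\sigma)-m_s|\le5N\eta d_s .$$

So $f$ is Lipschitz, and for every $\phi\in L_N$,

$$\big|D_f(\phi;x_\sigma,x_\tau)-(m_s-\Delta_s\phi)\big|\le7N\eta d_s. \tag{4.6}$$

By (4.3), (4.4) and (4.6), both $D_f(\phi_\sigma;x_\sigma,x_\tau)$ and $D_f(\phi_\tau;x_\tau,x_\sigma)$ are at least

$$\big(\tfrac\varepsilon4-8N\eta\big)d_s\ge\tfrac\varepsilon6\,d(x_\sigma,x_\tau).$$

This is (4.1) with $c=\varepsilon/6$. In particular $\phi_\sigma$ is a subgradient of $f$ at $x_\sigma$, but not a gradient.

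Now let $\rho\ne\sigma$. Infinitely many rounds start at an initial segment of $\sigma$. In all late ones, $\rho$ extends one of the other nodes $t_j$, and some initial segment $s$ of $\sigma$ is split against that node. By (4.3) and (4.5),

$$|m_s-\Delta_s\phi_\rho|\ge(\varepsilon/4-\eta)d_s.$$

If $\tau$ branches off from $\sigma$ at $s$, then (4.6) gives $|D_f(\phi_\rho;x_\sigma,x_\tau)|\ge\frac\varepsilon6d(x_\sigma,x_\tau)$. These points $x_\tau$ tend to $x_\sigma$, so $\phi_\rho$ is not a gradient at $x_\sigma$ either. ■

Subfamilies are needed in the theorem: if $\Phi$ consists of all Lipschitz functions, each of them is its own gradient. Closed subsets are needed as well: if the isolated points of $X$ are dense, generic differentiability on $X$ is trivial.

**EXAMPLE 4.3** *On $\mathbb R$ the family $\{|\cdot-a|:a\in\mathbb R\}$ satisfies* (f) *by Proposition 3.1, while $\{-|\cdot-a|:a\in\mathbb R\}$ satisfies* (4.1) *with $f=0$. These families are isometric in the Lipschitz norm. Hence no property of the metric space $\Phi$ alone can replace* (f).

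For compact families the separability of $X$ is not needed in the positive direction. We use the standard method of minimal multifunctions (Christensen, 1982).

**THEOREM 4.4** *Let $X$ be complete. Let $K\subset L_N$ be pointwise compact and contain no Cantor family of cones. Then each $\alpha(\cdot)$-$K$-subdifferentiable function $f$ on an open set $\Omega\subset X$ is Fréchet $K$-differentiable on a residual subset of $\Omega$.*

*Proof.* We may assume that $N\ge1$ and that $\alpha$ is right continuous. Since $|f(x)-f(y)|\le Nd(x,y)+\alpha(d(x,y))$, the function $f$ is continuous. So the pairs $(x,\phi)$, where $\phi$ is an $\alpha(\cdot)$-$K$-subgradient at $x$, form a closed subset of $\Omega\times K$.

By Zorn's lemma and compactness, this set contains a minimal closed set $Z$ that projects onto $\Omega$. If $U\subset Z$ is nonempty and relatively open, the projection of $Z\setminus U$ is a proper closed subset of $\Omega$. Hence $U$ contains the whole part of $Z$ lying over some nonempty open set.

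Fix $\varepsilon>0$ and a ball $V$ with $\overline V\subset\Omega$. Suppose that no nonempty relatively open subset of $Z$ over $V$ is $\varepsilon$-flat. Then Steps 2–4 can be carried out over $V$, without the condition on the diameters of the sets $U_s$. Indeed, the diameters of their projections to $X$ tend to zero by (4.4). So $\bigcap_nU_{\sigma|n}\ne\emptyset$ by completeness of $X$ and compactness of $K$, and we may pick any point of this intersection. We obtain a Cantor family of cones, a contradiction.

It follows that the open sets over which $Z$ is $\varepsilon$-flat have a dense union $G_\varepsilon$. Let $x\in\bigcap_nG_{1/n}$ and $(x,\phi)\in Z$. By (3.1), for each $n$ and all $y$ near $x$,

$$-\alpha(d(x,y))\le D_f(\phi;x,y)\le d(x,y)/n+\alpha(d(x,y)).$$

Thus $\phi$ is a Fréchet gradient at $x$. ■

If every separable subspace of a Banach space $X$ has a separable dual, the balls of $X^*$ contain no Cantor family of cones, by the observation after (4.1). So Theorem 4.4 includes the nonseparable form of Asplund's theorem.

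## 5. Necessity of separability

Under Rolewicz's other two assumptions, neither subsets nor subfamilies are needed.

**THEOREM 5.1** *Let $X$ be complete and separable. Let $\Phi$ be analytic and satisfy* (a) *and* (wm). *The following are equivalent:*

(i) *$\Phi$ satisfies* (sL);

(ii) *$\Phi$ satisfies* (f);

(iii) *for every $\alpha$, each $\alpha(\cdot)$-$\Phi$-subdifferentiable function on $X$ is Fréchet $\Phi$-differentiable on a residual set;*

(iv) *each Lipschitz $\Phi$-subdifferentiable function on $X$ is Fréchet $\Phi$-differentiable on a set of the second category.*

*Proof.* The implications (i)⇒(ii)⇒(iii)⇒(iv) follow from Proposition 3.1, Theorem 4.1 and the Baire theorem. Assume that (i) fails.

*Step 1: a family of functions.* For some $N$ and $\varepsilon>0$, the set $\Phi_N$ is not a countable union of sets of diameter at most $\varepsilon$. The condition $\|\phi-\psi\|_L>\varepsilon$ is open in $L_N\times L_N$.

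As in Step 1 of Theorem 4.2, there is a nonempty Polish space, mapped continuously into $\Phi_N$, in which every nonempty open set has an image of diameter greater than $\varepsilon$. Splitting open sets repeatedly gives a continuous map $j\mapsto\phi_j$ from the Cantor group $J=\{0,1\}^{\mathbb N}$ to $\Phi_N$ with $\|\phi_i-\phi_j\|_L>\varepsilon$ for $i\ne j$.

For $c\in C(J)$ put

$$f_c(z)=\max_{j\in J}\big(\phi_j(z)+c(j)\big).$$

Each $f_c$ is Lipschitz and $\Phi$-subdifferentiable.

The relation "$\chi$ is a Fréchet gradient of $f_c$ at $x$" is Borel on $X\times C(J)\times L_M$ for every $M$. Hence the set $S$ of pairs $(x,c)$ such that $f_c$ is Fréchet $\Phi$-differentiable at $x$ is analytic, and so it has the Baire property. We show that $S$ is of the first category. The Kuratowski–Ulam theorem then gives a function $f_c$ that violates (iv).

*Step 2: a change of parameters.* Consider the Polish space

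$$Y=\{e\in C(J):e(0)=0,\ e(j)>0\text{ for }j\ne0\}.$$

The formula $c(j)=t-\phi_j(x)-e(j-i)$ defines a homeomorphism $(x,i,t,e)\mapsto(x,c)$ of $X\times J\times\mathbb R\times Y$ onto the set of pairs $(x,c)$ for which $j\mapsto\phi_j(x)+c(j)$ has a unique maximum point. That set is a dense $G_\delta$. In these parameters $f_c=t+g_e$, where

$$g_e(z)=\max_{j\in J}\big(\phi_j(z)-\phi_j(x)-e(j-i)\big),\qquad g_e(x)=0 .$$

Call $(x,i)$ *good* if each of its neighbourhoods contains a pair $(z,j)$ with

$$(\phi_j-\phi_i)(z)-(\phi_j-\phi_i)(x)>k\varepsilon\,d(x,z). \tag{5.1}$$

The set of pairs $(x,i)$ admitting such a $(z,j)$ at distance less than $1/n$ is open. It is also dense. Indeed, take $j\ne i$ close to $i$. By (a) and (wm) there is $z$ close to $x$ for which (5.1) holds with an absolute value on the left, and we may exchange $x$ and $z$ if necessary. So the good pairs form a residual set.

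By the Kuratowski–Ulam theorem it now suffices to fix a good pair $(x,i)$ and to show that

$$S'=\{e\in Y:g_e\text{ is Fréchet }\Phi\text{-differentiable at }x\}$$

is of the first category. Suppose it is not.

*Step 3: a zero–one law.* For $e\in S'$ the gradient $\chi_e$, normalized at $o$, is unique by (a) and (wm).

Let $H$ be the multiplicative group of locally constant functions $h$ on $J$ with positive rational values and $h(0)=1$. It acts on $Y$ by homeomorphisms. Its orbits are dense: given $e,e'\in Y$, take $h=1$ on a clopen neighbourhood of $0$ where both are small, and take $h$ close to $e'/e$ elsewhere.

For $z$ near $x$, the maximum defining $g_e(z)$ is attained only at indices near $i$. Therefore $g_{he}=g_e$ near $x$. It follows that the analytic sets $S'$ and $\{e\in S':\chi_e(z)<q\}$ are $H$-invariant. By the topological zero–one law (Kechris, 1995, Theorem 8.46), each of them is either residual or of the first category.

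Let $z$ run over a countable dense set and $q$ over the rationals. We obtain one function $\chi\in\Phi$ that is the gradient of $g_e$ at $x$ for a residual set of $e$.

*Step 4: the case $\chi\ne\phi_i$.* By (wm) there are $\gamma>0$ and $z_n\to x$ with

$$|(\chi-\phi_i)(z_n)-(\chi-\phi_i)(x)|>2\gamma d(x,z_n). \tag{5.2}$$

Always $D_{g_e}(\phi_i;x,z_n)\ge0$. For each $l$, the set of $e$ such that $D_{g_e}(\phi_i;x,z_n)<\gamma d(x,z_n)$ for some $n\ge l$ is open.

It is also dense. Indeed, add $|(\phi_j-\phi_i)(z_n)-(\phi_j-\phi_i)(x)|$ to $e(j-i)$ for every $j$. This changes $e$ by at most $2Nd(x,z_n)$ and makes $D_{g_e}(\phi_i;x,z_n)=0$.

For $e$ in the intersection of these sets, (5.2) shows that $\chi$ is not a gradient of $g_e$ at $x$. This contradicts Step 3.

*Step 5: the case $\chi=\phi_i$.* For each $l$, consider the open set of $e$ such that $D_{g_e}(\phi_i;x,z)>\frac12k\varepsilon d(x,z)$ for some $z$ with $0<d(x,z)<1/l$.

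This set is dense too. Given $e$, choose $(z,j)$ satisfying (5.1), with $d(x,z)<1/l$ and $e(j-i)$ as small as we wish. Multiply $e$ by a small positive constant on a small clopen neighbourhood of $j-i$, so that the new value at $j-i$ is less than $\frac12k\varepsilon d(x,z)$. The term with index $j$ then gives the required inequality.

So $\phi_i$ is not a gradient for a residual set of $e$, again contradicting Step 3. ■

**EXAMPLE 5.2** *Analyticity cannot be omitted from Theorem 5.1.*

*Proof.* Let $A\subset[0,1]$ be uncountable and contain no nonempty perfect set. Take $X=C[0,1]$ and $\Phi=\ell^1(A)\subset X^*$. Then (a) and (m) hold, and (sL) fails.

A $\Phi$-subdifferentiable function $f$ is convex and continuous. By Mazur (1933) it has a Gateaux derivative $\mu_x$, necessarily in $\Phi$, at the points of a dense $G_\delta$ set $G$. The map $x\mapsto\mu_x$ is weak* continuous on $G$. So the atoms of all the measures $\mu_x$ form an analytic set $A_0\subset A$, which must be countable.

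Theorem 4.1, applied to $\ell^1(A_0)$, shows that $f$ is Fréchet $\Phi$-differentiable on a residual set. Thus (iv) holds. ■

## 6. Φ-convex functions and reflexivity

We now drop the assumption that subgradients exist.

**LEMMA 6.1** *Let $X$ be complete and let $\Phi$ satisfy* (m). *Then for all $\phi\in\Phi$, $x\in X$ and $r>0$,*

$$\sup_{d(x,y)\le r}\phi(y)\ge\phi(x)+kr\|\phi\|_L .$$

*Proof.* Otherwise the supremum is less than $\phi(x)+\lambda r$ for some $0<\lambda<k\|\phi\|_L$. The principle of Ekeland (1974) gives a point $y$ of the closed ball such that $\phi(y)\ge\phi(x)+\lambda d(x,y)$ and $\phi(z)\le\phi(y)+\lambda d(y,z)$ for all $z$ in the ball. The first inequality forces $d(x,y)<r$. The second then contradicts (m) at $y$. ■

A *realization* of a Banach space $E$ is a pair $(X,\Phi)$ in which $X$ is a complete metric space and $\Phi$ is a linear space of Lipschitz functions on $X$ that satisfies (m) and is isomorphic to $E$ in the Lipschitz norm.

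**THEOREM 6.2** *For a Banach space $E$ the following are equivalent:*

(i) *$E$ is reflexive;*

(ii) *in every realization of $E$, each $\Phi$-convex function has $\Phi$-subgradients on a dense open set and is Fréchet $\Phi$-differentiable on a residual set;*

(iii) *in every realization of $E$, each Lipschitz $\Phi$-convex function has a $\Phi$-subgradient at some point;*

(iv) *in every realization of $E$, each Lipschitz $\Phi$-convex function is Fréchet $\Phi$-differentiable at some point.*

*Proof.* (i)⇒(ii). Let $f$ be $\Phi$-convex. By lower semicontinuity and the Baire theorem, every nonempty open set contains a ball $B(a,2r)$ on which $|f|$ is bounded, say by $M$.

Let $x\in B(a,r)$. If $\phi+c\le f$ and $\phi(x)+c\ge f(x)-1$, then Lemma 6.1 gives $\|\phi\|_L\le N$, where $N=(2M+1)/(kr)$. The ball $K$ of radius $N$ in $\Phi$ is weakly compact, hence pointwise compact. Choose $\phi_n+c_n\le f$ with $\phi_n(x)+c_n\to f(x)$. Any cluster point of $(\phi_n)$ in $K$ is a subgradient of $f$ at $x$.

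For a Cantor set $C\subset X$, the restrictions of the elements of $K$ form a weakly compact set in the space of Lipschitz functions on $C$. Countably many functionals separate the points of that space. So this set is weakly metrizable, and therefore norm separable. By the observation after (4.1), $K$ contains no Cantor family of cones.

Theorem 4.4 now gives differentiability on a residual subset of $B(a,r)$. A maximal disjoint family of such balls yields (ii).

Clearly (ii) implies (iii) and (iv). Now let $E$ be non-reflexive. We construct one realization that violates both (iii) and (iv).

By Singer (1962) and Pełczyński (1962), there are a basic sequence $(e_n)$ in the unit ball of $E$ and $y_0\in E^*$ with $y_0(e_n)=1$ for all $n$. Let $G$ be the closed span of $(e_n)$ and let $P_n$ be its partial sum projections. Extend the coordinate functionals to a bounded sequence $(e_n^*)$ in $E^*$. Consider the closed convex cone

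$$Q=\{y\in E^*:\ \ell(y):=\lim_ny(e_n)\text{ exists and }y(e_n)\le\ell(y)\text{ for all }n\}.$$

It contains $G^\perp$, $\pm y_0$ and all $-e_n^*$. We claim that for some $k\in(0,1)$,

$$\sup\{y(e):y\in Q,\ \|y\|\le1\}\ge k\|e\|,\qquad e\in E. \tag{6.1}$$

First let $g$ be a linear combination of $e_1,\dots,e_n$. Take $u\in E^*$ with $\|u\|=1$ and $u(g)=\|g\|$. Let $y$ be a norm-preserving extension of the functional $u\circ P_n+y_0\circ(I-P_n)$ from $G$ to $E$. Then $y(e_j)\le1$ for $j\le n$ and $y(e_j)=1$ for $j>n$. Hence $y\in Q$ and $y(g)=\|g\|$. Also $\|y\|\le M$, with a constant $M\ge1$ independent of $g$.

Now let $\|e\|=1$. If $\operatorname{dist}(e,G)\ge1/(4M)$, use a functional from $G^\perp$. Otherwise choose $g$ as above with $\|e-g\|<1/(4M)$. The corresponding $y$ satisfies $y(e)\ge1/2$. This proves (6.1) with $k=1/(4M)$.

Let $X=Q\times\mathbb R$ with the sum metric. Let $v$ be a positive multiple of $\sum_n2^{-n}e_n^*$ with $\|v\|\le1$, and put

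$$\phi_e(y,s)=y(e)-\frac{v(e)}{1+|s|},\qquad e\in E .$$

Then $\|\phi_e\|_L\le\|e\|$. From any point of $X$ we can move in any direction of $Q$. So (6.1) shows that $\Phi=\{\phi_e\}$ satisfies (m) and is isomorphic to $E$.

Since $0<v(e_n)\to0$, the Lipschitz function

$$f(y,s)=\ell(y)=\sup_n\phi_{e_n}(y,s)$$

is $\Phi$-convex.

Suppose that $\phi_e$ is a subgradient of $f$ at some point. Moving from that point along $Q$ gives $y(e)\le\ell(y)$ for all $y\in Q$. Testing with $G^\perp$, $\pm y_0$ and $-e_n^*$ shows that $e=\sum a_ne_n$ with $\sum a_n=1$ and $a_n\ge0$. Thus $v(e)>0$. But then $f-\phi_e$ is strictly decreasing in $|s|$ and has no minimum, a contradiction.

If $\phi_e$ is a Fréchet gradient at some point, we get $y(e)=\ell(y)$ on $Q$. The same tests give $\sum a_n=1$ and $a_n=0$ for all $n$, which is absurd. ■

In some spaces the reflexivity of $\Phi$ is automatic.

**COROLLARY 6.3** *Let $X$ be a superreflexive Banach space, for example a Hilbert space. Let $\Phi$ be a complete linear space of Lipschitz functions on $X$ satisfying* (m). *Then every $\Phi$-convex function has $\Phi$-subgradients on a dense open set and is Fréchet $\Phi$-differentiable on a residual set.*

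*Proof.* We follow the argument of Bates, Johnson, Lindenstrauss, Preiss and Schechtman (1999) for Lipschitz quotients. They proved that, for every $\varepsilon>0$, a Lipschitz map from $X$ to a finite-dimensional space differs from a continuous affine map by at most $\varepsilon r$ on some ball of some radius $r>0$.

Apply this with $\varepsilon=k/4$ to the evaluation map $X\to\Phi_0^*$, where $\Phi_0$ is a finite-dimensional subspace of $\Phi$. If $T$ is the linear part of the affine map, Lemma 6.1 gives

$$\tfrac k2\|\phi\|_L\le\|T^*\phi\|\le\tfrac32\|\phi\|_L,\qquad\phi\in\Phi_0 .$$

So the finite-dimensional subspaces of $\Phi$ embed with uniformly bounded distortion into the superreflexive space $X^*$. Hence $\Phi$ is reflexive, and Theorem 6.2 applies. ■

We do not know whether Corollary 6.3 holds for all reflexive spaces $X$.
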